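\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CM}{\mathcal{C}_{\tau\text{-CM}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\Large\bf A Short Proof that Minimal Copulas\\ Minimize Kendall's Tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ahn and Fuchs proved that every copula which is minimal in the concordance order is Kendall-countermonotonic, and therefore minimizes multivariate Kendall's tau, and that in dimension two the converse holds as well. We give a short, self-contained proof. Draw two independent observations from a copula and, if they are concordant, give the first observation the first coordinate of the second. A single symmetrization identity shows that this produces a copula, that the new copula lies below the old one, and that the two differ unless the old one is Kendall-countermonotonic.
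\end{abstract}

\section{Introduction}

Perfect positive dependence is described in every dimension by one copula, the upper Fr\'echet--Hoeffding bound $M$. In dimension two, the lower bound $W$ does the same for perfect negative dependence. From dimension three on, no copula lies below all others in the concordance order, and several notions of extreme negative dependence are in use; see, e.g., \cite{LA,LCA,PW}. This note concerns two of them:
\begin{itemize}
\item[--] \emph{minimality}: no other copula is smaller in the concordance order;
\item[--] \emph{Kendall-countermonotonicity}: no point of the unit cube has positive mass both below it and above it.
\end{itemize}

Lee et al.\ \cite{LCA} applied minimal copulas to variance minimization, and Fuchs et al.\ \cite{FMS} showed that the second property characterizes the minimizers of Kendall's tau. The main result of Ahn and Fuchs \cite[Theorem 3.9]{AF} is that the first property implies the second. Their proof \cite[Lemmas A.1--A.3]{AF}, the only one we know of, uses the intermediate value theorem to find a lower and an upper box of equal mass, and exchanges the first coordinate between these boxes by means of four auxiliary distribution functions. It then verifies the copula axioms, compares the two copulas in four cases, and treats their survival copulas by inclusion--exclusion.

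We keep from \cite{AF} the idea of exchanging the first coordinate of a low point and a high point. Such exchanges are classical in the theory of rearrangements; see \cite{HLP,Tchen} and the historical remarks in \cite{PW}. Our contribution is to carry out the exchange between \emph{two independent observations}, whenever they are concordant. The masses then balance by symmetry, so no boxes have to be chosen. Moreover, the symmetrization familiar from Chebyshev's inequality for similarly ordered sequences \cite[Section 2.17]{HLP} yields one identity which replaces all the remaining verifications.

We first prove the theorem of Ahn and Fuchs (Theorem \ref{main}) and note that the argument extends to the supermodular order (Remark \ref{sm}). We then recover the consequences for Kendall's tau and Spearman's rho (Corollaries \ref{kendall} and \ref{spearman}). None of the proofs relies on a cited result.

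\section{Preliminaries}

This section collects the definitions, in the notation of \cite{AF}. Throughout, $d\geq2$ and $\I:=[0,1]$. For vectors, $\uu\leq\vv$ means that $u_k\leq v_k$ for all $k$, and $\uu<\vv$ means that $u_k<v_k$ for all $k$. We write $\chi_A$ for the indicator of $A$ and $\E[X;A]:=\E[X\chi_A]$.

\subsection*{Copulas}

A \emph{copula} $C:\I^d\to\I$ is the distribution function of a random vector $\UU$ whose coordinates are uniform on $\I$. The law of $\UU$ is denoted by $Q^C$ and the set of all copulas by $\CC$. The \emph{survival copula} $\tau(C)$ is the distribution function of $\one-\UU$. Since the coordinates of $\UU$ have no atoms,
\[
  (\tau(C))(\one-\uu)=\PP[\UU\geq\uu]=\PP[\UU>\uu].
\]
If $T$ is uniform on $\I$, then $(T,\dots,T)$ has the copula $M(\uu)=\min_k u_k$, and $(T,1-T)$ has the copula $W(\uu)=\max\{u_1+u_2-1,0\}$.

\subsection*{Concordance Order}

The \emph{concordance order} is defined by $D\preceq C$ if $D\leq C$ and $\tau(D)\leq\tau(C)$ pointwise. In other words, $Q^D[B]\leq Q^C[B]$ for every \emph{orthant} $B$, that is, for every box $[\zero,\uu]$ or $[\uu,\one]$ with $\uu\in\I^d$. A copula $C$ is \emph{minimal} if the only copula $D\preceq C$ is $C$ itself. The minimal copulas form the set $m(\CC,\preceq)$.

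\section{Kendall-Countermonotonicity}

A copula $C$ is \emph{Kendall-countermonotonic} ($\tau$-CM) if
\[
  \min\bigl\{C(\uu),(\tau(C))(\one-\uu)\bigr\}=0
  \qquad\text{for all }\uu\in(0,1)^d .
\]
With $\CM$ denoting the set of these copulas, the result of Ahn and Fuchs reads as follows:

\begin{theorem}\label{main}
For every $d\geq2$,
\[
  m(\CC,\preceq)\subseteq\CM .
\]
For $d=2$, both sets are equal to $\{W\}$.
\end{theorem}

\begin{proof}
Let $C\in\CC$, let $\UU$ and $\VV$ be independent with distribution function $C$, and put
\[
  \ZZ:=\begin{cases}
    (V_1,U_2,\dots,U_d) & \text{if $\UU<\VV$ or $\VV<\UU$,}\\
    \UU & \text{otherwise.}
  \end{cases}
\]
For an orthant $B=B_1\times\dots\times B_d$, write $\chi_B=gh$ with $g(\xx):=\chi_{B_1}(x_1)$ and $h(\xx):=\prod_{k=2}^d\chi_{B_k}(x_k)$. Then
\begin{align}
  &\PP[\UU\in B]-\PP[\ZZ\in B]\notag\\
  &\quad=\E\bigl[(g(\UU)-g(\VV))\,h(\UU);\,\UU<\VV\bigr]\notag\\
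  &\qquad\quad+\E\bigl[(g(\UU)-g(\VV))\,h(\UU);\,\VV<\UU\bigr]\notag\\
  &\quad=\E\bigl[(g(\UU)-g(\VV))\,(h(\UU)-h(\VV));\,\UU<\VV\bigr],\label{key}
\end{align}
where we replaced $(\UU,\VV)$ in the second summand by the equally distributed pair $(\VV,\UU)$. We read off three facts from \eqref{key}.
\begin{itemize}
\item[--] If $B=\{\xx\in\I^d:x_k\leq t\}$ with $t\in\I$, then $g$ or $h$ is constant, so \eqref{key} vanishes. Thus each $Z_k$ is uniform, and the distribution function $D$ of $\ZZ$ is a copula.

\item[--] For every orthant, $g$ and $h$ are both nonincreasing or both nondecreasing, so the integrand in \eqref{key} is nonnegative on $\{\UU<\VV\}$. Thus $D\preceq C$.

\item[--] If $B=[\zero,\uu]$, then this integrand equals $1$ on $\{\UU\leq\uu<\VV\}$. Thus, by independence,
\begin{equation}\label{gap}
  C(\uu)-D(\uu)\;\geq\;C(\uu)\,(\tau(C))(\one-\uu)
  \qquad\text{for all }\uu\in\I^d .
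\end{equation}
\end{itemize}
If $C$ is minimal, then $D=C$, and \eqref{gap} shows that $C$ is $\tau$-CM. This proves the inclusion.

For $d=2$, every copula satisfies $(\tau(C))(\one-\uu)=1-u_1-u_2+C(\uu)$. Hence $\preceq$ is the pointwise order, and
\[
  0\leq\min\bigl\{C(\uu),(\tau(C))(\one-\uu)\bigr\}=C(\uu)-W(\uu).
\]
So $W$ is the least copula, and thus the only minimal one. As all copulas agree on the boundary of $\I^2$, it is also the only $\tau$-CM copula.
\end{proof}

The copula $D$ does not depend on $\uu$, and \eqref{gap} can be an equality at every point:

\begin{example}
Let $d=2$ and $C=M$. Almost surely $\UU<\VV$ or $\VV<\UU$, so $\ZZ=(V_1,U_2)$ and $D(\uu)=u_1u_2$. Both sides of \eqref{gap} equal $\min\{u_1,u_2\}\,(1-\max\{u_1,u_2\})$.
\end{example}

For $d\geq4$ there are $\tau$-CM copulas which are not minimal; see \cite[Example 3.10]{AF}. The construction gives Kendall-countermonotonicity under a weaker minimality assumption as well:

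\begin{remark}\label{sm}
Let $f:\I^d\to\R$ be bounded, measurable and supermodular, i.e.\ $f(\uu\wedge\vv)+f(\uu\vee\vv)\geq f(\uu)+f(\vv)$ for all $\uu,\vv$. The symmetrization used in \eqref{key} shows that $\E[f(\UU)]-\E[f(\ZZ)]$ equals
\[
  \E\bigl[f(\UU)+f(\VV)-f(V_1,U_2,\dots,U_d)-f(U_1,V_2,\dots,V_d);\,\UU<\VV\bigr].
\]
This is nonnegative, since on $\{\UU<\VV\}$ the two mixed vectors have minimum $\UU$ and maximum $\VV$. So $D$ lies below $C$ in the supermodular order, too. By \eqref{gap}, every copula which is minimal in that order is $\tau$-CM.
\end{remark}

\section{Measures of Concordance}

We finish with two consequences obtained in \cite[Corollaries 5.3 and 5.5]{AF}. As there, \emph{Kendall's tau} and \emph{Spearman's rho} are
\begin{align*}
  \kappa^{(\tau)}(C)&:=\frac{2^d}{2^{d-1}-1}
     \left(\int_{\I^d}C\,\mathrm{d}Q^C-\frac1{2^d}\right),\\
  \kappa^{(\rho)}(C)&:=\frac{2^d(d+1)}{2^d-(d+1)}
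     \left(\int_{\I^d}\frac{C(\uu)+(\tau(C))(\uu)}{2}\,\mathrm{d}\uu-\frac1{2^d}\right).
\end{align*}
The passage from $\tau$-CM copulas to Kendall's tau is due to \cite{FMS}; we include a proof for completeness.

\begin{corollary}\label{kendall}
Every minimal copula minimizes Kendall's tau over $\CC$.
\end{corollary}

\begin{proof}
Let $C$ be minimal and let $\UU,\VV$ be as above. Ties $U_k=V_k$ have probability zero, and if $\UU<\VV$, then some rational point lies strictly between $\UU$ and $\VV$. Theorem \ref{main} therefore gives
\[
  \int_{\I^d}C\,\mathrm{d}Q^C=\PP[\UU<\VV]
  \leq\sum_{\uu\in(0,1)^d\cap\mathbb{Q}^d}C(\uu)\,(\tau(C))(\one-\uu)=0 .
\]
The integral on the left is nonnegative for every copula, so $C$ is a minimizer.
\end{proof}

\begin{corollary}\label{spearman}
Every copula which minimizes Spearman's rho over $\CC$ also minimizes Kendall's tau over $\CC$.
\end{corollary}

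\begin{proof}
Copulas are continuous, so $D\preceq C$ and $D\neq C$ imply $\kappa^{(\rho)}(D)<\kappa^{(\rho)}(C)$. A minimizer of $\kappa^{(\rho)}$ is thus minimal, and Corollary \ref{kendall} applies.
\end{proof}

\end{document}
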